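\documentclass{article}
\usepackage[plain]{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\co}{\operatorname{co}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\aC}{\mathsf{C}}
\newcommand{\aN}{\mathsf{N}}
\newcommand{\aP}{\mathsf{P}}
\newcommand{\aE}{\mathsf{E}}

\begin{document}

\title{For Approximate Equilibria of Repeated Games, Bounded Recall Costs Only a Constant Factor of Patience}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which equilibrium payoffs of a discounted repeated game remain available to agents that know the date but remember only a bounded number of recent periods. We prove that there is a constant $c_n=O(n^5)$, depending only on the number of players, with the following property. In every finite game, every subgame-perfect equilibrium payoff at discount factor $\gamma$ is attained within $\epsilon$ by a mixed subgame-perfect $\epsilon$-equilibrium with bounded recall, at every discount factor $\gamma'$ with $1-\gamma'\le(1-\gamma)/c_n$. For a fixed game and fixed discount factors, recall $O(\log(1/\epsilon))$ suffices.

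The same holds for perfect public equilibria under any public monitoring with finitely many signals. No dimension condition, identifiability condition, communication or public correlation is needed.

Some extra patience is necessary. For every discount factor, there is an open set of two-player games in which a four-state automaton sustains cooperation, but no sufficiently accurate approximate equilibrium with bounded recall does.
\end{abstract}

\section{Introduction}

An artificial agent can follow an equilibrium strategy only if that strategy has a finite description. \citet{KS88} showed that every subgame-perfect equilibrium (SPE) of a discounted repeated game can be approximated by a finite automaton. \citet{BC10} gave algorithms that construct such automata, with particular attention to agents that use mixed actions and have no correlating device.

The state of an automaton, however, can depend on the entire history. An agent that loses its state may be unable to recover it, and two agents that once record different outcomes may disagree forever. A strategy with \emph{bounded recall} has neither defect, because it consults only the last few periods. In Prisoner's Dilemma, Tit-For-Tat has bounded recall, while the rule ``defect if anybody has ever defected'' does not. Bounded recall is closely tied to robustness against private observation errors \citep{MM02,MM06}, and it is a standard restriction on learning agents \citep{AMPP24}.

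It is therefore natural to ask whether the automata of \citeauthor{BC10} can be replaced by strategies with bounded recall. We show that, at the same discount factor, they cannot (Theorem~\ref{thm:negative}). Our main result is that they always can, once the expected length of the game is multiplied by a constant that depends only on the number of players (Theorem~\ref{thm:main}). The constant is independent of the payoffs, the numbers of actions, the discount factor and the precision. The result also covers imperfect public monitoring, however uninformative the finitely many signals may be. As in \citet{BC10}, the equilibria are approximate, to any prescribed precision. The strategies are mixed, and they use the date.

The construction does not ask the players to announce their state, which under general monitoring they could not do. It makes the state irrelevant. The past matters only through the payoffs that have been promised to the players. A promise can be kept by choosing between two equilibria of a finite block of periods that have different values. If the two equilibria require almost the same promises at the end of the block, then the choice leaves almost no trace. We derive the existence of such pairs, at every scale, from Nash's theorem.

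Section~\ref{sec:problem} gives the definitions, and Section~\ref{sec:previous} reviews earlier results. Section~\ref{sec:construction} describes the strategies. Section~\ref{sec:theory} proves the main theorem and two corollaries. Section~\ref{sec:example} shows that extra patience is necessary, and Section~\ref{sec:discussion} discusses what remains open.

\section{Problem Statement}\label{sec:problem}

\subsection{Stage-Game}
There are $n\ge2$ players. Player $i$ has a finite action set $A_i$. An action profile $a\in A\equiv\times_iA_i$ yields the expected payoff profile $r(a)\in\R^n$ and a public signal $s$, drawn from a finite set $S$ with probability $\mu(s|a)$. \emph{Perfect monitoring} is the case $S=A$ and $s=a$. Players randomize independently. We write $\co$ for the convex hull and $\|\cdot\|$ for the maximum norm.

\subsection{Repeated Game}
The stage-game is played in periods $t=0,1,\ldots$. A \emph{history} is a finite sequence of signals, and $h\cdot s$ is the history $h$ followed by $s$. A (public) strategy $\sigma_i$ assigns a mixed action to every history. With discount factor $\gamma\in(0,1)$, the payoff profile is the expectation of $(1-\gamma)\sum_t\gamma^tr(a^t)$.

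\subsection{Equilibrium}
A strategy profile is an \emph{$\epsilon$-equilibrium} if, after every history, no player can raise its continuation payoff by more than $\epsilon$ by changing its strategy. Continuation payoffs are discounted to the current period, so this requirement does not weaken with time. Under perfect monitoring, these are the subgame-perfect $\epsilon$-equilibria of \citet{KS88} and \citet{BC10}.

An \emph{equilibrium} is a $0$-equilibrium, that is, an SPE under perfect monitoring and a perfect public equilibrium in general. The set $U^\gamma$ of equilibrium payoff profiles is nonempty and compact.

Given $w:S\to\R^n$, the \emph{augmented game} has payoffs
\[
(1-\gamma)r(a)+\gamma\sum_s\mu(s|a)w(s).
\]
Every $v\in U^\gamma$ is a Nash equilibrium payoff of an augmented game in which $w$ takes values in $U^\gamma$.

\subsection{Bounded Recall}
A strategy has \emph{recall $\ell$} if it prescribes the same mixed action after any two histories of equal length that agree in their last $\ell$ signals. It has \emph{bounded recall} if it has recall $\ell$ for some $\ell$. The player is thus allowed to know the date. After finitely many periods, the strategies that we construct use the date only modulo a fixed number, so they are also finite automata.

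\subsection{Problem Statement}
Let $W^\gamma$ be the set of all $v\in\R^n$ such that, for every $\epsilon>0$, some $\epsilon$-equilibrium with bounded recall has a payoff profile within $\epsilon$ of $v$. Strategy profiles form a compact space in the product topology, and payoffs are continuous on it. Letting $\epsilon\to0$ therefore gives
\begin{equation}\label{eq:easy}
W^\gamma\subseteq U^\gamma.
\end{equation}
The problem is to find a converse to (\ref{eq:easy}) that is valid in all games.

\section{Previous Work}\label{sec:previous}

Earlier results fall into three groups. The first concerns finite automata. The approximations of \citet{KS88} and \citet{BC10} lose no patience. In the latter, the state is a rounded continuation payoff, in the spirit of \citet{APS90}. Nothing forces this state to be a function of recent play.

The second group studies bounded recall at a given discount factor. \citet{DE12} characterize equilibrium payoffs recursively for a given length of recall. \citet{BCS09} study recall one with rich action sets. They identify the difficulty, most severe with two players, of telling from recent play who deviated. Our example in Section~\ref{sec:example} makes this difficulty persist for every length of recall. \citet{CK05} give games with imperfect monitoring in which pure, strongly symmetric equilibria can sustain cooperation, but not with bounded recall, even when the players are patient.

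The third group, which is the closest to this paper, consists of folk theorems with bounded recall. \citet{HO09} prove one for imperfect public monitoring. \citet{MO11} and \citet{BCS16} prove such theorems for perfect monitoring, the latter with strategies that do not use the date. For our problem, these theorems have three limitations:
\begin{enumerate}
\item They apply above a threshold discount factor that depends on the game. They do not compare this threshold with the patience that suffices under perfect recall.
\item For general numbers of players, they impose a dimension condition on the payoffs.
\item They need signals that are informative enough to identify deviations.
\end{enumerate}
Theorem~\ref{thm:main} has none of these limitations. It does not subsume these folk theorems, because they produce exact equilibria.

We borrow three techniques. Lemma~\ref{lem:small} adapts the convexification argument of \citet{S86}; see also \citet{FM91}. Splitting a repeated game into interleaved copies is a device of \citet{E94}. The basis of maximal volume in Section~\ref{subsec:pairs} is a classical tool, known in algorithms as a barycentric spanner \citep{AK08}.

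\section{The Construction}\label{sec:construction}

Define the constants
\begin{equation}\label{eq:constants}
J\equiv10n^2+1,\qquad \rho\equiv\frac1{10J},\qquad \tau\equiv\frac2{5n},\qquad c_n\equiv10(n+1)J^2,
\end{equation}
and fix $\gamma,\gamma'\in(0,1)$ with $1-\gamma'\le(1-\gamma)/c_n$. The game will be played with discount factor $\gamma'$.

Let $V\equiv\co U^\gamma$. After subtracting a constant vector from $r$, we may assume that $0$ lies in the relative interior of $V$. We can then fix a polytope $P$ with $V\subseteq P\subseteq2V$. Put $Q\equiv P-P$.

\subsection{Plans}
Consider a discount factor $\beta$, a length $K$ and a \emph{reward} $w:S^K\to\R^n$. They define the $K$-period game with payoff profile
\[
(1-\beta)\sum_{t<K}\beta^tr(a^t)+w(s^0,\ldots,s^{K-1}).
\]
A \emph{plan} $\pi$ consists of a reward and a public strategy profile that is a Nash equilibrium of this game after every history. Its \emph{value} $x(\pi)$ is the expected payoff profile, including the reward.

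Every reward belongs to some plan, by backward induction and the theorem of \citet{N50}. Adding a constant vector to the reward of a plan gives a plan with the same strategies, and adds that vector to the value.

\subsection{Blocks and Tracks}
From now on, $\beta\equiv(\gamma')^J$. Since $1-\beta\le J(1-\gamma')$, we have
\begin{equation}\label{eq:beta}
(n+1)(1-\beta)\le\rho(1-\gamma).
\end{equation}
In particular, $\beta\ge9/10$. Let $K$ be the least integer with $\beta^K\le1/2$, and put $\theta\equiv\beta^K$. Then $9/20\le\theta\le1/2$. A \emph{small plan} is a plan for this $\beta$ and this $K$ whose reward takes values in $\rho P$.

A \emph{block} consists of $JK$ consecutive periods, so the discount over one block is $\theta$. For $j=0,\ldots,J-1$, \emph{track} $j$ consists of periods $j,j+J,\ldots,j+(K-1)J$ of the block. Each track is a $K$-period game with discount factor $\beta$. Its weight in the payoff of the block is
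\[
\omega_j\equiv\frac{(\gamma')^j}{\sum_{i<J}(\gamma')^i}.
\]
The weights sum to one and satisfy
\begin{equation}\label{eq:weights}
\frac9{10J}\le\omega_j\le\omega_0,\qquad \frac1J\le\omega_0\le\frac{10}{9J}.
\end{equation}
Write $\omega(I)\equiv\sum_{j\in I}\omega_j$. We divide tracks $1,\ldots,J-1$ into $n$ groups $G_1,\ldots,G_n$ of $10n$ tracks each. By (\ref{eq:weights}),
\begin{equation}\label{eq:groups}
\omega(G_l)\ge 9n/J\ge2\tau.
\end{equation}

\subsection{Plans with Nearly Equal Rewards}\label{subsec:pairs}
Let $k\in\{0,1,\ldots\}\cup\{\infty\}$, with the convention $2^{-\infty}=0$. Two small plans with rewards $w$ and $w'$ are \emph{$k$-close} if $w'(h)-w(h)\in2^{-k}\rho Q$ for all $h\in S^K$. Any two small plans are $0$-close, and $\infty$-close plans have the same reward. Define
\[
D_k\equiv\{x(\pi')-x(\pi):\pi\text{ and }\pi'\text{ are $k$-close}\},\qquad B_k\equiv\co D_k.
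\]
These sets are compact, contain $0$, and are symmetric about $0$.

Among the bases of the linear span of $D_k$ that consist of elements of $D_k$, choose one of maximal volume. Pad it with zero vectors to obtain $y_{k,1},\ldots,y_{k,n}\in D_k$. By Cramer's rule, every element of $D_k$ has coordinates in $[-1,1]$ in this basis. Hence
\begin{equation}\label{eq:basis}
B_k\ \subseteq\ \Big\{\sum_{l=1}^nt_ly_{k,l}:|t_l|\le1\Big\}\ \subseteq\ nB_k.
\end{equation}
For each $l$, fix $k$-close plans $\pi_{k,l}$ and $\pi'_{k,l}$, with rewards $w_{k,l}$ and $w'_{k,l}$, such that $y_{k,l}=x(\pi'_{k,l})-x(\pi_{k,l})$.

\subsection{The Algorithms}
The players keep two accounts of promised payoffs, the \emph{recent account} $p\in\R^n$ and the \emph{inherited account} $q\in\R^n$. We call $(p,q)$ \emph{$k$-admissible} if
\[
p\in\tfrac52\rho P\qquad\text{and}\qquad q\in\tau B_k.
\]
Algorithm~\ref{alg:block} plays one block. Track $0$ pays out $p$. The other tracks pay out $q$, up to a rounding error $e$, by choosing between $\pi_{k,l}$ and $\pi'_{k,l}$. The new promises are then divided between the accounts so that \emph{the new $p$ depends only on $k$, the old $p$ and the signals}. All choices in the algorithms are made by fixed rules common to the players.

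\begin{algorithm}[htb]
\begin{algorithmic}[1]
\REQUIRE An index $k$ and $k$-admissible accounts $(p,q)$.
\STATE Assign to track $0$ a small plan with value $p/\omega_0$, chosen as a function of $p$ alone. Let $w^0$ be its reward.
\STATE Write $q=\sum_lt_ly_{k,l}$ with $|t_l|\le\tau$.
\FOR{$l=1,\ldots,n$}
\STATE Choose $I_l\subseteq G_l$ such that $e_l\equiv\omega(G_l)/2+t_l-\omega(I_l)$ has $|e_l|\le\omega_0/2$.
\STATE Assign $\pi'_{k,l}$ to the tracks in $I_l$, and $\pi_{k,l}$ to those in $G_l\setminus I_l$.
\ENDFOR
\STATE Play the block, each track following its plan on its own signals. Let $h^j$ be the signal sequence of track $j$.
\STATE Set $e\leftarrow\sum_le_ly_{k,l}$ and $d\leftarrow\sum_l\sum_{j\in I_l}\omega_j\big(w'_{k,l}(h^j)-w_{k,l}(h^j)\big)$.
\STATE Set $p'\leftarrow\big(\omega_0w^0(h^0)+\sum_l\sum_{j\in G_l}\omega_jw_{k,l}(h^j)\big)/\theta$.
\STATE Set $q'\leftarrow(e+d)/\theta$.
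\RETURN $(p',q')$.
\end{algorithmic}
\caption{The procedure $\textsc{PlayBlock}(k,p,q)$.}\label{alg:block}
\end{algorithm}

Algorithm~\ref{alg:profile} defines the strategy profile. After an opening phase that delivers the target payoff, time is divided into \emph{epochs} of $2m$ blocks. Each epoch starts with $p=0$. At its end, the inherited account is discarded and the recent account takes its place.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\REQUIRE A target $v\in V$ and positive integers $T$ and $m$.
\STATE Play a $T$-period plan for discount factor $\gamma'$ with value $(1-(\gamma')^T)v$ and with reward in $(\gamma')^T\rho V$.
\STATE Set $q$ to the realized reward divided by $(\gamma')^T$.
\LOOP
\STATE Set $p\leftarrow0$.
\FOR{$k=0,\ldots,m-1$}
\STATE Set $(p,q)\leftarrow\textsc{PlayBlock}(k,p,q)$.
\ENDFOR
\STATE Replace $q$ by a nearest point of $\tau B_\infty$.\label{line:round}
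\FOR{$i=1,\ldots,m$}
\STATE Set $(p,q)\leftarrow\textsc{PlayBlock}(\infty,p,q)$.
\ENDFOR
\STATE Set $q\leftarrow p$.\label{line:forget}
\ENDLOOP
\end{algorithmic}
\caption{The strategy profile. One pass through the loop is an epoch.}\label{alg:profile}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

\begin{theorem}\label{thm:main}
Consider a finite $n$-player game with finitely many public signals, and discount factors $\gamma,\gamma'\in(0,1)$ with
\[
1-\gamma'\le\frac{1-\gamma}{c_n},\qquad c_n=10(n+1)(10n^2+1)^2.
\]
There is a constant $C$, depending on the game and the discount factors, such that the following holds. For every $v\in\co U^\gamma$ and every $\epsilon\in(0,1/2)$, the game with discount factor $\gamma'$ has an $\epsilon$-equilibrium with recall at most $C\log(1/\epsilon)$ and with payoff profile within $\epsilon$ of $v$. In particular,
\[
\co U^\gamma\ \subseteq\ W^{\gamma'}\ \subseteq\ U^{\gamma'}.
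\]
\end{theorem}

The proof uses six lemmas. The first shows that, with extra patience, small rewards support a large set of values.

\begin{lemma}\label{lem:small}
Let $\delta\in[\beta,1)$ and $T\ge1$. Every point of $(1-\delta^T)V$ is the value of a $T$-period plan for discount factor $\delta$ whose reward takes values in $\delta^T\rho V$. In particular, every point of $V/2$ is the value of a small plan.
\end{lemma}
\begin{proof}
Put $\kappa\equiv(1-\delta)/(1-\gamma)$, so that $\kappa\le\rho/(n+1)$ by (\ref{eq:beta}). Let $\lambda'\in[\rho,1]$ and $\lambda\equiv1-\delta+\delta\lambda'\in[\rho,1]$. We first show that every $v\in\lambda V$ is the value of a one-period plan with reward in $\delta\lambda'V$.

By Carath\'eodory's theorem, $v=\sum_{j=0}^n\lambda_jv^j$ with $v^j\in U^\gamma$, $\lambda_j\ge0$ and $\sum_j\lambda_j=\lambda$. One of the coefficients, say $\lambda_0$, is at least $\kappa$. There are a mixed action profile $\alpha$ and a function $u:S\to U^\gamma$ such that $\alpha$ is a Nash equilibrium, with payoff $v^0$, of the game augmented by $u$ at discount factor $\gamma$. Take the reward
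\[
w(s)\equiv\kappa\gamma u(s)+(\lambda_0-\kappa)v^0+\sum_{j\ge1}\lambda_jv^j.
\]
The resulting one-period game is $\kappa$ times that augmented game, plus the constant $v-\kappa v^0$. So $\alpha$ is an equilibrium of it, with value $v$. The coefficients in $w(s)$ are nonnegative and sum to $\lambda-\kappa(1-\gamma)=\delta\lambda'$. Hence $w(s)\in\delta\lambda'V$.

Applying this step $T$ times, backward from $\lambda'=\rho$, gives plans with rewards in $\delta^T\rho V$ for all values in $(1-\delta^T+\delta^T\rho)V$. This set contains $(1-\delta^T)V$ because $0\in V$. For the last assertion, take $\delta=\beta$ and $T=K$, and use $\theta\le1/2$.
\end{proof}

The next lemma is the key step. At every scale, the available differences in value are much larger than the differences in reward that produce them.

\begin{lemma}\label{lem:halving}
We have $Q\subseteq4B_0$. For every $k$, with the convention $\infty+1=\infty$,
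\[
B_k\subseteq2B_{k+1}\qquad\text{and}\qquad2^{-k}\rho Q\subseteq4\rho B_k.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:small}, $(V-V)/2\subseteq D_0$. Since $P\subseteq2V$, this gives $Q\subseteq4B_0$.

The other two inclusions are trivial for $k=\infty$. Let $k$ be finite, and let $\pi$ and $\pi'$ be $k$-close, with rewards $w$ and $w'$. The reward $(w+w')/2$ takes values in $\rho P$, so it belongs to some small plan $\pi''$. This plan is $(k+1)$-close to both $\pi$ and $\pi'$. Therefore
\[
x(\pi')-x(\pi)=\big(x(\pi')-x(\pi'')\big)+\big(x(\pi'')-x(\pi)\big)\in2B_{k+1}.
\]
Taking convex hulls gives $B_k\subseteq2B_{k+1}$. By induction, $Q\subseteq4\cdot2^kB_k$.
\end{proof}

\begin{lemma}\label{lem:limit}
There are constants $C_0,\xi>0$ such that, for every $k$, each point of $B_k$ is within $C_02^{-\xi k}$ of $B_\infty$.
\end{lemma}
\begin{proof}
We use the \L ojasiewicz inequality \citep[Section~2.6]{BCR98}: if $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|\le C_0|f|^\xi$ for some $C_0,\xi>0$.

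A small plan is a finite list of probabilities and rewards. Since $P$ is a polytope, the small plans form a compact semialgebraic set, on which the value is a polynomial map. Consider the triples $(\lambda,\pi,\pi')$, where $\lambda\in[0,1]$ and $\pi,\pi'$ are small plans whose rewards differ by a function with values in $\lambda\rho Q$. These also form a compact semialgebraic set. By the Tarski--Seidenberg theorem, $D_\infty$ and the distance to it are semialgebraic.

Apply the inequality with $f=\lambda$ and with $g$ the distance from $x(\pi')-x(\pi)$ to $D_\infty$. Taking $\lambda=2^{-k}$ shows that each point of $D_k$ is within $C_02^{-\xi k}$ of $D_\infty$. The bound passes to convex hulls.
\end{proof}

\begin{lemma}\label{lem:admissible}
If $(p,q)$ is $k$-admissible, then $\textsc{PlayBlock}(k,p,q)$ can be executed, and its output is $(k+1)$-admissible for every sequence of signals. Consequently, Algorithm~\ref{alg:profile} defines a strategy profile after every history.
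\end{lemma}
\begin{proof}
By (\ref{eq:weights}), $p/\omega_0\in\frac52\rho JP=P/4\subseteq V/2$. Lemma~\ref{lem:small} thus supplies the plan for track $0$. The numbers $t_l$ exist by (\ref{eq:basis}). By (\ref{eq:groups}), $\omega(G_l)/2+t_l$ lies in $[0,\omega(G_l)]$. Adding the tracks of $G_l$ one at a time crosses this interval in steps of at most $\omega_0$, so a suitable set $I_l$ exists.

The vector $\theta p'$ is a convex combination of points of $\rho P$. Since $1/\theta\le20/9$, we get $p'\in\frac52\rho P$.

By (\ref{eq:weights}) and (\ref{eq:basis}), $e\in\frac{5n}{9J}B_k$. By Lemma~\ref{lem:halving}, $d\in2^{-k}\rho Q\subseteq\frac2{5J}B_k$. Using $B_k\subseteq2B_{k+1}$, $n\ge2$ and $J>10n^2$, we obtain
\[
q'\ \in\ \frac{20}9\cdot2\cdot\Big(\frac{5n}{9J}+\frac2{5J}\Big)B_{k+1}\ \subseteq\ \frac{40}9\Big(\frac59+\frac15\Big)\frac1{10n}B_{k+1}\ \subseteq\ \tau B_{k+1}.
\]

In Algorithm~\ref{alg:profile}, the opening plan exists by Lemma~\ref{lem:small} with $\delta=\gamma'$. Every epoch starts with $p=0$ and with
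\[
q\in\tfrac52\rho P\subseteq\tfrac52\rho Q\subseteq10\rho B_0=B_0/J\subseteq\tau B_0.
\]
These accounts are $0$-admissible. After line~\ref{line:round}, the accounts are $\infty$-admissible. Hence every call receives admissible accounts.
\end{proof}

Define the vector
\[
z_k\equiv\sum_l\omega(G_l)\,\frac{x(\pi_{k,l})+x(\pi'_{k,l})}2,
\]
which depends on neither account.

\begin{lemma}\label{lem:block}
The strategies of $\textsc{PlayBlock}(k,p,q)$, together with the reward $\theta(p'+q')$, form a $JK$-period plan for discount factor $\gamma'$. Its value is $p+q+z_k$.
\end{lemma}
\begin{proof}
Let $w^j$ be the reward of the plan assigned to track $j$. By the definitions of $p'$ and $q'$,
\[
\theta(p'+q')=e+\sum_{j<J}\omega_jw^j(h^j),
\]
and $e$ is fixed before the block starts. The payoff of the block is therefore $e$ plus the $\omega$-weighted sum of the payoffs of the tracks, rewards included.

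A deviation in a single period of track $j$ affects only that track, where it is unprofitable. By the one-shot deviation principle, we have a plan. Its value is
\begin{align*}
e+p+\sum_l\big(\omega(G_l)x(\pi_{k,l})+\omega(I_l)y_{k,l}\big)
&=p+z_k+\sum_lt_ly_{k,l}\\
&=p+z_k+q.\qedhere
\end{align*}
\end{proof}

Let $M$ bound the norms of the values of all small plans. Then $\|z_k\|\le M$, and all points of $B_k$ and of $V$ have norm at most $2M$. Put
\[
\eta\equiv C_02^{-\xi m}+2M\theta^m.
\]

\begin{lemma}\label{lem:equilibrium}
The profile of Algorithm~\ref{alg:profile} is a $2\eta/(1-\gamma')$-equilibrium at discount factor $\gamma'$. Its payoff profile is within $\eta/(1-\gamma')+4M(\gamma')^T$ of $v$.
\end{lemma}
\begin{proof}
Number the blocks $b=0,1,\ldots$, and let $k(b)$ be the index used in block $b$. Put $Z_b\equiv\sum_{i\ge0}\theta^iz_{k(b+i)}$. This vector does not depend on the signals, and $\|Z_b\|\le2M$.

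We attach a \emph{nominal value} to the start of each block. In the first half of an epoch, it is $p+q+Z_b$.

In the second half, $k=\infty$ and hence $d=0$. Let $q_0$ be the inherited account just after line~\ref{line:round}, and let $q_i$ be its value $i$ blocks later. Because $d=0$, the whole sequence $q_0,\ldots,q_m$ is determined by $q_0$, whatever signals follow. After $i$ blocks of the second half, define the nominal value to be
\[
p+q_i-\theta^{m-i}q_m+Z_b,
\]
where $b$ is the block about to start. For $i=m$ this equals $p+Z_b$, which by line~\ref{line:forget} is the nominal value at the start of the next epoch.

Now apply Lemma~\ref{lem:block}, adding to the reward the constant $\theta Z_{b+1}$ in the first half, and the constant $\theta Z_{b+1}-\theta^{m-i}q_m$ in the second half. Each block becomes a plan whose value is its nominal value. Its reward is $\theta$ times the next nominal value, except for the last block of the first half. For that block, the reward divided by $\theta$ differs from the next nominal value by the change made in line~\ref{line:round} and by $\theta^mq_m$. By Lemma~\ref{lem:limit}, the total difference is at most $\eta$.

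Likewise, add $(\gamma')^TZ_0$ to the reward of the opening plan. Its reward becomes $(\gamma')^T$ times the first nominal value. Its value becomes $(1-(\gamma')^T)v+(\gamma')^TZ_0$, which is within $4M(\gamma')^T$ of $v$.

For any history $h$, let $\hat v(h)$ be the continuation value of the current plan, discounted to the current period. The function $\hat v$ is bounded. We have shown that the mixed action profile at $h$ is a Nash equilibrium, with payoff $\hat v(h)$, of a game augmented by some $w_h$ with
\[
\|w_h(s)-\hat v(h\cdot s)\|\le\eta\qquad\text{for all }s.
\]
Hence every action of player $i$ at $h$ satisfies
\[
\operatorname{E}\big[(1-\gamma')r_i(a)+\gamma'\hat v_i(h\cdot s)\big]\le\hat v_i(h)+\eta,
\]
and under the prescribed mixed action the left-hand side is at least $\hat v_i(h)-\eta$. Iterate these inequalities. No strategy gives player $i$ more than $\hat v_i(h)+\eta/(1-\gamma')$ after $h$, and the prescribed strategy gives at least $\hat v_i(h)-\eta/(1-\gamma')$. Both assertions follow.
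\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:equilibrium}, there are $m$ and $T$ of order $\log(1/\epsilon)$, independent of $v$, for which Algorithm~\ref{alg:profile} gives an $\epsilon$-equilibrium with payoff profile within $\epsilon$ of $v$.

It remains to bound the recall. An epoch lasts $E\equiv2mJK$ periods. The recent account starts each epoch at $0$, and its updates never use $q$. Its final value is therefore a function of the signals of that epoch alone. By line~\ref{line:forget}, play in any epoch after the first depends only on the position within the epoch and on the signals of the current and preceding epochs. All earlier histories are shorter than $T+E$. The profile thus has recall $T+2E=O(\log(1/\epsilon))$.
\end{proof}

The first corollary shows that, for approximate equilibria, bounded recall loses nothing in the limit of patient players. This holds whether or not the game satisfies a folk theorem. Let $d_H$ denote the Hausdorff distance.

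\begin{corollary}\label{cor:limit}
In every finite game with finitely many public signals, $W^\gamma$ and $U^\gamma$ converge to the same set $F$ as $\gamma\to1$. If $d_H(U^\gamma,F)=O((1-\gamma)^\lambda)$ for some $\lambda>0$, then also $d_H(W^\gamma,F)=O((1-\gamma)^\lambda)$.
\end{corollary}
\begin{proof}
Let $F$ be the closure of $\bigcup_\gamma U^\gamma$. It is compact, and $W^\gamma\subseteq U^\gamma\subseteq F$. By Theorem~\ref{thm:main}, any finite subset of $\bigcup_\gamma U^\gamma$ lies in $W^{\gamma'}$ for all $\gamma'$ close to $1$. This proves convergence. The theorem also gives $d_H(W^{\gamma'},F)\le d_H(U^\gamma,F)$ when $1-\gamma=c_n(1-\gamma')$, which proves the rate.
\end{proof}

The second corollary concerns agents that make observation errors. In an \emph{$\zeta$-noisy version} of the game, each player sees its own action and a private record in $S$, in place of the public signal. Given the actions, the signal and the past, all records equal the signal with probability at least $1-\zeta$. We assume that a player never records a signal that is impossible given its own action. The argument follows \citet{MM02}.

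\begin{corollary}\label{cor:noise}
Under the assumptions of Theorem~\ref{thm:main}, let $v\in\co U^\gamma$ and $\epsilon>0$. There are $\zeta>0$ and a strategy profile such that, in every $\zeta$-noisy version with discount factor $\gamma'$, the payoff profile is within $\epsilon$ of $v$, and no player can gain more than $\epsilon$ after any private history of positive probability.
\end{corollary}
\begin{proof}
Take the profile of Theorem~\ref{thm:main} with precision $\epsilon'$, and let $\ell$ be its recall. Mix each of its mixed actions with the uniform distribution, giving the latter weight $\epsilon'$. For small $\epsilon'$, the result is an $\epsilon/2$-equilibrium with recall $\ell$ and with payoff profile within $\epsilon/2$ of $v$. Let each player apply its strategy to its own records.

Since all actions are played, there is $\nu>0$ such that every signal that is possible given a player's action has probability at least $\nu$, whatever the past. Fix a private history of player $i$. Condition on everything that precedes its last $\ell$ periods, and hold $i$'s own actions fixed. The probability that $i$ obtains its records of these periods and that nobody errs in them is at least $(\nu(1-\zeta))^\ell$. The probability that somebody errs in them is at most $\ell\zeta$. Hence player $i$ assigns probability at most $\ell\zeta/(\nu(1-\zeta))^\ell$ to the event that the players' last $\ell$ records differ.

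If these records agree, play continues as in the game without noise until the next error. Future errors change the payoff of any strategy of player $i$ by $O(\zeta/(1-\gamma'))$. Both bounds are uniform over histories and vanish as $\zeta\to0$.
\end{proof}

\section{A Game That Requires Extra Patience}\label{sec:example}

We now show that Theorem~\ref{thm:main} fails for $\gamma'=\gamma$, and also for $\gamma'$ slightly larger than $\gamma$. The failure persists if the players can coordinate. Specifically, each action may carry a payoff-irrelevant public message from a finite set, and each period may begin with an independent draw of a public correlating device. Bounded recall then applies to messages and draws as well.

\begin{theorem}\label{thm:negative}
For every $\gamma\in(0,1)$, there are a two-player game $r$ with four actions per player and perfect monitoring, a number $\epsilon_0>0$, and an open neighborhood of $(r,\gamma)$ throughout which:
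\begin{enumerate}
\item a four-state automaton induces a pure SPE that gives each player more than $0.99$;
\item every $\epsilon_0$-equilibrium in which at least one player has bounded recall gives each player less than $0.01$, even with messages and public correlation.
\end{enumerate}
\end{theorem}

\begin{figure}[htb]
\[
\begin{array}{c|cccc}
 & \aC & \aN & \aP & \aE\\ \hline
\aC & 1-\gamma & -L & -L & -L\\
\aN & \gamma H & 0 & 1-H & 0\\
\aP & -L & -\gamma(H-2) & -L & -L\\
\aE & -(1-\gamma)H & -(1-\gamma)H & -(1-\gamma)H & -(1-\gamma)H
\end{array}
\]
\caption{A symmetric game. The entries are $(1-\gamma)r_i$, with player $i$ choosing the row. The actions are cooperate, normal, punish and evade.}\label{fig:game}
\end{figure}

\begin{proof}
Take the game of Figure~\ref{fig:game}, with $H\equiv21/(\gamma(1-\gamma))$ and with $L\ge H$ sufficiently large.

\emph{Part 1.} The four states prescribe $(\aC,\aC)$, $(\aN,\aN)$, $(\aN,\aP)$ and $(\aP,\aN)$. Play starts in $(\aC,\aC)$ and stays there while both players comply. In any state, a unilateral deviation leads to the state in which the deviator's opponent plays $\aP$. All other transitions lead to $(\aN,\aN)$. The payoffs from complying and from the best one-shot deviation are as follows:
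\[
\begin{array}{l|cccc}
 & \text{cooperating} & \text{normal} & \text{punished} & \text{punishing}\\ \hline
\text{complying} & 1 & 0 & 1-H & -\gamma(H-2)\\
\text{deviating} & \gamma & <0 & \gamma-H & -\gamma(H-1)
\end{array}
\]
All incentives are strict, so they persist near $(r,\gamma)$.

\emph{Part 2.} First consider an $\epsilon$-equilibrium at $(r,\gamma)$ itself, with $\epsilon\equiv L^{-2}$. Histories include the current draw of the device. Let $v_i(h)$ be player $i$'s continuation payoff after $h$. The constants in $O(\cdot)$ below depend only on $\gamma$.

Playing $\aE$ forever yields $-H$, so $-H-\epsilon\le v_i(h)\le\gamma H/(1-\gamma)$. Say that a player \emph{uses} an action at $h$ if it plays that action, with any message, with probability at least $1/L$. No action yields more than $v_i(h)+\epsilon$. The expected payoff conditional on a used action is therefore at least $v_i(h)-1/L$. In view of the entries $-L$, it follows that:
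\begin{itemize}
\item if a player uses $\aC$, its opponent plays $\aC$ with probability $1-O(1/L)$;
\item if a player uses $\aP$, its opponent plays $\aN$ with probability $1-O(1/L)$.
\end{itemize}
Thus $(\aN,\aC)$ and $(\aC,\aN)$ always have probability $O(1/L)$, and so $v_i(h)\le1+O(1/L)$ at every history. If $\aC$ is never used, then $v_i(h)\le O(1/L)$ at every history. We show that this is the case when one player has bounded recall.

Call a pair $(h,h')$ of histories of equal length a \emph{dispute} if
\[
v_1(h)+v_2(h')\le-2H+7/\gamma.
\]
Suppose that $\aC$ is used at some history. Then both players play $\aC$ there with probability $1-O(1/L)$. A deviation to $\aN$ must leave the deviator an expected continuation payoff of at most $-H+1/\gamma+O(1/L)$. Applying this to each player gives a dispute.

In any dispute, $v_1(h)\le-H+7/\gamma+\epsilon$. Let $\lambda$ be the probability that player $2$ plays $\aP$ at $h$. By playing $\aN$, player $1$ obtains at least $-\lambda H-\gamma(H+\epsilon)$. Hence $\lambda H\ge(1-\gamma)H-7/\gamma-3\epsilon$, which gives $\lambda\ge(1-\gamma)/2$. So player $2$ uses $\aP$ at $h$, player $1$ plays $\aN$ there with probability $1-O(1/L)$, and
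\[
v_2(h)\le-\gamma(H-2)+\gamma+O(1/L).
\]
The same statements hold at $h'$ with the players exchanged.

Let $\alpha_1$ be player $1$'s mixed action at $h$, and $\alpha_2$ player $2$'s mixed action at $h'$, both including messages and both conditioned on $\aN$. Let $o$ consist of an outcome drawn from $(\alpha_1,\alpha_2)$ and the next draw of the device. Player $2$ can deviate to $\alpha_2$ at $h$. Up to $O(1/L)$, this yields $\gamma\operatorname{E}v_2(h\cdot o)$. Therefore
\[
\operatorname{E}v_2(h\cdot o)\le-H+3+O(1/L).
\]
Player $1$'s deviation to $\alpha_1$ at $h'$ gives the same bound on $\operatorname{E}v_1(h'\cdot o)$. Adding the two bounds, we find a single $o$ for which $(h'\cdot o,\,h\cdot o)$ is again a dispute.

By repeating this step, we obtain disputes whose two histories share an arbitrarily long suffix. A player with bounded recall eventually behaves identically at both. But each player plays $\aP$ with probability at least $(1-\gamma)/2$ at one history of a dispute, and $\aN$ with probability $1-O(1/L)$ at the other. For large $L$, this is a contradiction.

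Fix $L$ large enough for the preceding steps, and such that the payoffs are below $0.005$ when $\aC$ is never used. Put $\epsilon_0\equiv\epsilon/2$. Shrink the neighborhood of $(r,\gamma)$ until the discounted payoff of every outcome path changes by less than $\min\{\epsilon/4,\,0.005\}$. Any $\epsilon_0$-equilibrium in this neighborhood is an $\epsilon$-equilibrium at $(r,\gamma)$, and the theorem follows.
\end{proof}

\section{Discussion}\label{sec:discussion}

For approximate equilibria, the two standard restrictions on memory have different prices. Finite automata cost no patience. Bounded recall, with a known date, can cost some patience, but never more than a factor that depends on the number of players. The constant $c_n$ has not been optimized, and Theorem~\ref{thm:negative} shows only that the best constant exceeds one. We do not know whether it must grow with $n$.

Mixed actions are essential to the proof, even when the target payoff comes from a pure equilibrium. Lemma~\ref{lem:halving} needs an equilibrium for the average of two rewards, and a pure one need not exist. In particular, Theorem~\ref{thm:main} does not conflict with the negative result of \citet{CK05}. The auxiliary plans may also have payoffs far outside $V$. This is harmless, because their average values enter only through the constants $z_k$, which affect no incentives and are postponed by the opening phase.

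Three restrictions remain. First, the equilibria are approximate, and we make no claim about exact ones. Second, the strategies use the date to locate the epochs. We do not know whether a constant factor suffices without it. Third, Theorem~\ref{thm:main} is an existence result: the construction takes the set $U^\gamma$ as given, and we have not bounded the cost of finding the plans.

\end{document}
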